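# The Chvátal rank of a time-indexed formulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many rounds of integer rounding are needed to obtain the integer hull of the time-indexed formulation with time-dependent processing times. One round suffices if there are two jobs, or if only one job equation is kept. With $n\ge3$ jobs and $N\ge Cn$ variables, all others being fixed at zero, the worst case is $\Theta(nN)$ rounds; here $C$ is an absolute constant. If no variable is fixed and there are $|T|$ periods, the worst case is $\Theta(|T|)$ for each fixed $n\geq 3$, and it is $n^{2-o(1)}|T|$ when $|T|\ge Cn^3$.

## 1. Introduction

A set $J$ of $n$ jobs is to be processed without preemption on one machine. Each job starts in one of the periods $T=\{1,\dots,|T|\}$. If job $j$ starts in period $t$, it occupies the machine for a positive integer number $p_{j,t}$ of periods. Let $x_{j,t}$ indicate this choice, and put $A_{j,t}=\{s\le t: s+p_{j,s}-1\ge t\}$. The linear relaxation of the formulation studied by Berghman and Spieksma [3] is

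$$\sum_{t\in T}x_{j,t}=1\qquad \forall j\in J,\tag{1}$$

$$\sum_{j\in J}\sum_{s\in A_{j,t}}x_{j,s}\le 1\qquad \forall t\in T,\tag{2}$$

$$x_{j,t}\ge0\qquad\forall j\in J,\ \forall t\in T.\tag{3}$$

We allow an instance to forbid some pairs $(j,t)$, whose variables are then fixed at zero. The other pairs are *admissible*, and $N$ is their number. An instance is *unrestricted* if $N=n|T|$. We write $Q$ for the resulting polytope and $P$ for its integer hull.

Let $K$ be a rational polytope. If $c$ and $\beta$ are integral and $cx<\beta+1$ on $K$, then $cx\le\beta$ is obtained from $K$ by *integer rounding*. All such inequalities together define the closure $K^{(1)}$, and iterating gives $K^{(2)},K^{(3)},\dots$. The *Chvátal rank* of $K$ is the least $r$ for which $K^{(r)}$ is the integer hull of $K=K^{(0)}$. We use the standard fact [10, Chapter 23] that

$$F^{(r)}=F\cap K^{(r)}\quad\text{for every face $F$ of $K$.}\tag{4}$$

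In particular, the rank of a face is at most the rank of $K$.

### 1.1. Motivation and literature

For constant processing times, the polyhedral study of this formulation began with Sousa and Wolsey [11]. Van den Akker et al. [12] characterized the facets with right-hand side 1 or 2 of the polytope of partial schedules, and Waterer et al. [13] interpreted these facets through node packing.

For time-dependent processing times, Berghman and Spieksma [3] introduced the Generalized Sousa–Wolsey (GSW) inequalities; further inequalities appear in [4]. They observe that a GSW inequality follows from (2) and a single equation (1) by one round of rounding. This raises two questions that do not seem to have been studied. What else follows from a single job equation? And how many rounds are needed to reach $P$?

Eisenbrand and Schulz [8] proved that a polytope in $[0,1]^d$ has rank $O(d^2\log d)$, which gives $O(N^2\log N)$ here. Rothvoß and Sanità [9] obtained rank $\Omega(d^2)$ for specially constructed relaxations of knapsack polytopes with exponentially large weights. Chvátal et al. [6] proved lower bounds for standard combinatorial relaxations. For the clique relaxation of the stable set problem, their bounds are linear in general and logarithmic for stability number two.

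### 1.2. Our results

Section 2 describes the integer hull of (2), (3) and one job equation. A generalization of the GSW inequalities suffices, and it has rank at most one. We also show that $Q$ has rank at most one when $n\le2$.

Section 3 shows that $Q$ always has rank $O(nN)$. Section 4 shows that this is attained for all $n\ge3$ and $N\ge Cn$. Thus three jobs can require a number of rounds linear in $|T|$, even in an unrestricted instance. For unrestricted instances with $|T|\ge Cn^3$, the worst case lies between $n^2|T|\,2^{-O(\sqrt{\log n})}$ and $O(n^2|T|)$. The lower bounds use the dependence of $p_{j,t}$ on $t$, and we do not claim them for constant processing times.

Two consequences go beyond scheduling. The upper bound removes the logarithm from the bound in [8]. The lower bound gives graphs whose clique relaxation has quadratic rank, and graphs of stability number at most three for which it has linear rank.

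## 2. When one round suffices

Fix a job $i$, and let $Q_i$ be defined by (2), (3) and the equation (1) of job $i$ alone. Form a digraph on the nodes $1,\dots,|T|+1$. The variable $x_{j,s}$ is the flow on an arc from $s$ to $\min(s+p_{j,s},|T|+1)$. The slack of (2) in period $t$ is the flow on an *idle arc* from $t$ to $t+1$. Every $x\in Q_i$ then gives a unit flow from $1$ to $|T|+1$. The integer points of $Q_i$ are the paths with exactly one arc of job $i$.

For $U\subseteq\{2,\dots,|T|\}$, let $f_i(U)$ be the flow that enters $U$ on idle arcs and on arcs of jobs other than $i$. Consider the inequality

$$\sum_{s\in U}x_{i,s}\le f_i(U).\tag{5}$$

For $U=\{t_1+1,\dots,t_2\}$, substituting the slack of period $t_1$ turns (5) into the GSW inequality

$$\sum_{j\ne i}\ \sum_{s\in A_{j,t_2},\,s\le t_1}x_{j,s}+\sum_{s\in A_{i,t_1}}x_{i,s}+\sum_{s=t_1+1}^{t_2}x_{i,s}\le1.\tag{6}$$

Cut conditions of a similar kind appear as admissible flow constraints for the time-dependent traveling salesman problem [1].

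**Theorem 1.** *The integer hull of $Q_i$ consists of the points of $Q_i$ that satisfy (5) for all $U$. It equals $Q_i^{(1)}$, and (5) can be separated by one minimum cut computation.*

**Proof.** We first obtain (5) by rounding. Let $k(v)$ be the number of periods $t<v$ with $t\notin U$ and $t+1\in U$. Put $\bar k=k(|T|+1)$ and $\eta=1/(|T|+1)$, and define
$$\pi(v)=k(v)\quad(v\notin U),\qquad \pi(v)=k(v)-1+v\eta\quad(v\in U).$$
This function is nondecreasing. Multiply (2) for period $t$ by $\pi(t+1)-\pi(t)$, multiply the equation of job $i$ by $1-\eta$, and add. The right-hand side is $\bar k+1-\eta$, which rounds down to $\bar k$.

An arc from $s$ to $e$ gets coefficient $\pi(e)-\pi(s)$, plus $1-\eta$ if it belongs to job $i$. With brackets denoting indicators, this rounds down to
$$k(e)-k(s)+[s\in U]\ \text{ for job } i,\qquad k(e)-k(s)-[s\notin U,\ e\in U]\ \text{ for other jobs}.$$
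Weighted by $x$, the terms $k(e)-k(s)$ sum to $\bar k$ minus the idle flow entering $U$. Hence the rounded inequality is (5).

Now let $x\in Q_i$. Delete the arcs of job $i$, and regard the remaining flows as capacities. By the max-flow min-cut theorem, (5) holds for all $U$ exactly when some flow $y$ from node 1 delivers $x_{i,s}$ to every node $s\in T$. (Node $|T|+1$ has no demand and no outgoing arc, so it can be left out of $U$.) This gives the separation algorithm.

If $y$ exists, the unused capacities form a flow from the heads of the arcs of job $i$ to node $|T|+1$. Decompose this flow and $y$ into paths, and join them along the arcs of job $i$. This writes $x$ as a convex combination of integer points of $Q_i$. □

**Theorem 2.** *If $n\le2$, then $Q^{(1)}=P$.*

**Proof.** Define the *conflict graph* on the admissible pairs by joining two pairs if they belong to the same job or occupy a common period. For $n\le2$ its complement is bipartite, so it is perfect. By [5], $P$ is then described by (1), (3) and the clique inequalities.

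Given a clique, let $t_1$ be the earliest final period and $t_2$ the latest starting period of its members. If $t_2\le t_1$, then (2) for period $t_2$ implies the clique inequality. Otherwise the members defining $t_1$ and $t_2$ do not overlap, so they belong to the same job $i$. Every member of job $i$ meets $\{t_1,\dots,t_2\}$, and every other member covers this set. Thus (6) implies the clique inequality, and (6) holds on $Q^{(1)}$ by Theorem 1. □

## 3. An upper bound

In this section $K\subseteq\mathbb R^N$ is any rational polytope whose points satisfy (1) and (3). As in Eisenbrand and Schulz [8], we approach an inequality through increasingly accurate approximations, and use induction over faces. The new ingredient is Lemma 4, which bounds the total error of these approximations independently of their number.

**Lemma 3.** *Let $c^kx\le\beta_k$, $k=1,\dots,\ell$, be integral inequalities valid for the integer points of $K$. Suppose that, for each $k$, all points of $K$ satisfying the first $k-1$ inequalities satisfy $c^kx\le\beta_k+1$. Then all $\ell$ inequalities hold on $K^{(2\ell+2n)}$.*

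**Proof.** Let $F$ be a face of $K$ obtained by setting one variable of each of the jobs $d+1,\dots,n$ to 1. We show by induction on $k+d$ that the first $k$ inequalities hold on $F^{(2k+2d)}$. This is clear if $k=0$. If $d=0$, then $F$ is empty or an integer point.

Let $k,d\ge1$ and $G=F^{(2k+2d-2)}$. By induction, the first $k-1$ inequalities hold on $G$. Hence $H=\{x\in G:c^kx=\beta_k+1\}$ is a face of $G$, possibly empty. By (4) and induction, the $k$th inequality holds on $G\cap\{x_{d,t}=1\}$ for every $t$. So $x_{d,t}<1$ on $H$, and $x_{d,t}=0$ on $H^{(1)}$, for every $t$. By (1), $H^{(1)}$ is empty.

Now (4) gives $c^kx<\beta_k+1$ on $G^{(1)}$, so $c^kx\le\beta_k$ holds on $G^{(2)}$. □

**Lemma 4.** *For $\theta\in\mathbb R^N$ and $s=0,1,\dots$, let*
$$e_s=\min\{\|c-q\theta\|_\infty:\ c\in\mathbb Z^N,\ q\in[2^{s-1},2^{s+1}]\}.$$
*Then $\sum_s e_s\le6N$.*

**Proof.** We use a variant of Dirichlet's pigeonhole argument. Fix an integer $k\ge1$, and let $I$ be a finite set of indices of equal parity with $e_s>2^{-k}$ for all $s\in I$. Suppose that $|I|>kN$.

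Divide $[0,1)^N$ into $2^{kN}$ cubes of side $2^{-k}$. For two different subsets $I'\subseteq I$, the points $\sum_{s\in I'}2^s\theta$ lie in the same cube modulo 1. Let $q>0$ be the difference of the two sums $\sum_{s\in I'}2^s$, and let $s$ be the largest index on which the subsets differ. Then $|q-2^s|\le2^s/3$, and $q\theta$ is within $2^{-k}$ of an integer vector. This contradicts $s\in I$.

So at most $2kN$ indices have $e_s>2^{-k}$. Since $e_s\le1/2$, we obtain
$$\sum_se_s\le\sum_{k\ge2}2kN\cdot2^{1-k}=6N.\qquad\square$$

**Theorem 5.** *The rank of $K$, and in particular of $Q$, is at most $232\,nN$.*

**Proof.** If $K$ has no integer point, apply Lemma 3 to $0x\le-1$.

Otherwise, the integer hull of $K$ has a description in which each normal vector is orthogonal to $N-1$ independent vectors, each a unit vector or a difference of two integer points. These vectors have length at most $\sqrt{2n}$. By Cramer's rule and Hadamard's inequality, each normal vector $a$ can be taken integral with $\|a\|_\infty\le(2n)^{N/2}\le2^S$, where $S=nN$.

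Fix such a vector $a$ and put $\theta=a/2^S$. For $s=0,\dots,S$, choose $c^s$ and $q_s$ attaining $e_s$ in Lemma 4, with $c^S=a$ and $q_S=2^S$. Let $\delta_s$ be the maximum of $c^sx$ over the integer points of $K$.

Two points of $K$ have $\ell_1$-distance at most $2n$. Since $\|c^0\|_\infty\le2$, we have $c^0x\le\delta_0+g_0$ on $K$, where $g_0=4n$. For $s\ge1$, write
$$c^s=(q_s/q_{s-1})c^{s-1}+w,\qquad \|w\|_\infty\le e_s+8e_{s-1}.$$
Let $v$ be an integer point attaining $\delta_{s-1}$. Every $x\in K$ with $c^{s-1}x\le\delta_{s-1}$ satisfies
$$c^sx-\delta_s\le c^s(x-v)\le w(x-v)\le g_s:=\lceil2n(e_s+8e_{s-1})\rceil .$$

For $s=0,\dots,S$ in turn, list the inequalities $c^sx\le\delta_s+g$ with $g=g_s,g_s-1,\dots,0$. This list satisfies the hypothesis of Lemma 3 and ends with $ax\le\delta_S$. By Lemma 4, its length is at most
$$4n+1+2S+18n\sum_se_s\le115\,nN.$$
Lemma 3 completes the proof. □

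The map $x\mapsto(x,\mathbf 1-x)$ takes a rational polytope in $[0,1]^d$ to such a polytope $K$, with $n=d$ and $N=2d$, and preserves its rank. That rank is therefore $O(d^2)$.

## 4. Lower bounds

We construct a face of $Q$ whose integer points satisfy an equation that is hard to approximate with integer coefficients. We then follow a violating point through the successive closures. Following such a point goes back to [6], and combining this with Diophantine approximation is the method of [9]. Our task is to produce the equation from the constraints (1)–(3) alone. The encoding by three-term sums is in the spirit of De Loera and Onn [7].

A *network* $D$ is an acyclic digraph whose arcs are labeled with jobs. Parallel arcs are allowed, and the nodes are in a topological order that begins with a source and ends with a sink. Let $Q(D)$ be the set of unit flows from source to sink in which the arcs of each job carry total flow 1. Its integer points are the *rainbow paths*, that is, the source–sink paths that use each job exactly once. For a node $v$, let $d_v$ be the largest number of equally labeled arcs leaving $v$, or 1 if no arc leaves $v$.

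**Lemma 6.** *If $|T|\ge\sum_{v\ne\mathrm{sink}}d_v$, there is an instance whose admissible pairs correspond to the arcs of $D$, and for which $Q(D)$ is a face of $Q$. It remains a face if all pairs are made admissible.*

**Proof.** Going through the nodes in order, give each node $v$ other than the sink a run of $d_v$ consecutive periods. Call the last of them the *checkpoint* of $v$. An arc from $v$ to $w$ with label $j$ becomes a pair $(j,t)$ with $t$ in the run of $v$, where equally labeled arcs get different periods. Choose $p_{j,t}$ so that the last occupied period is the checkpoint of the node just before $w$. All other processing times are 1.

Take the face on which all other variables vanish and (2) is tight at every checkpoint. These equations say that every proper initial segment of the nodes has outflow 1, which is equivalent to being a unit flow. Since processing ends only at checkpoints, the remaining inequalities (2) are implied. □

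Next we define a linear system, which depends on a string $b=(b_0,\dots,b_{L-1})\in\{0,1\}^L$. Its unknowns are values $\omega(W)$ attached to objects called *wires*. For $k=0,\dots,L$ there are wires $W_k^0,\dots,W_k^4$, except that $W_0^1$ and $W_0^2$ are omitted and $W_L^3$ is the same wire as $W_L^0$. Put
$$\alpha_k=\omega(W_k^3)-\omega(W_k^0),\qquad\mu_k=\omega(W_k^4)-\omega(W_k^0),$$
and let $y_k=\alpha_k$ if $b_k=0$, and $y_k=\mu_k-\alpha_k$ if $b_k=1$. For $k=0,\dots,L-1$, *step* $k$ consists of the four equations

$$\mu_{k+1}=\mu_k,\qquad\omega(W_{k+1}^i)-\omega(W_{k+1}^{i-1})=y_k\quad(i=1,2,3).\tag{7}$$

They imply $\alpha_{k+1}=3y_k$. Working backwards from $\alpha_L=0$, we see that (7) has a real solution with $\mu_0=1$. For arbitrary $\omega$, let the *defect* $\Delta$ be the sum of the absolute errors in the $4L$ equations.

**Lemma 7.** *For $L\ge7$ there is a string $b$ for which no integral $\omega$ satisfies both $\Delta\le L/100$ and $12\Delta<\mu_0\le2^{L/4}$.*

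**Proof.** Suppose that $b$ admits such an $\omega$. Put $\lambda_k=\alpha_{k+1}-3y_k$ and $\nu_k=\mu_{k+1}-\mu_k$. Then $\|(\lambda,\nu)\|_1\le\Delta$, and so $|\mu_k-\mu_0|\le\Delta$.

We show by backward induction that $-2\Delta\le\alpha_k\le\mu_0+2\Delta$. This holds for $\alpha_L=0$. If it holds for $k+1$, then $-\Delta\le y_k\le\mu_0/3+\Delta$. Hence
$$-\Delta\le\alpha_k\le\mu_0/3+\Delta<\mu_0/2\quad\text{if } b_k=0,$$
$$\mu_0/2<2\mu_0/3-2\Delta\le\alpha_k\le\mu_0+2\Delta\quad\text{if } b_k=1.$$
This completes the induction. It also shows that $\alpha_k$ and $\mu_0$ determine $b_k$. Therefore $b$ can be recovered, one bit at a time, from $(\mu_0,\alpha_0,\lambda,\nu)$.

There are at most $2^{L/4}$ choices for $\mu_0$, and then at most $3\cdot2^{L/4}$ for $\alpha_0$. Since $\sum_{u\in\mathbb Z^{2L}}32^{-\|u\|_1}=(33/31)^{2L}$, the number of choices for $(\lambda,\nu)$ is at most
$$32^{L/100}(33/31)^{2L}<2^{L/4}.$$
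So at most $3\cdot2^{3L/4}<2^L$ strings admit such an $\omega$. □

From now on $b$ is as in Lemma 7. To place (7) in a network, we give all wires $W_k^i$ with the same $k$ a *type* $\tau_k$, which is an ordered pair of jobs. We require that $\{\tau_k,\tau_{k+1}\}=\{(j,l),(l,h)\}$ for distinct jobs $j,l,h$, which may depend on $k$.

Each equation (7) equates a difference of two wire values of one type with a difference of two wire values of the other. It can thus be written as
$$\omega(V)+\omega(W)=\omega(V')+\omega(W'),$$
with $V,V'$ of type $(j,l)$ and $W,W'$ of type $(l,h)$. For this equation we introduce an auxiliary wire $Z$ of type $(j,h)$, two *adders* $X,X'$ on the jobs $j,l,h$, and six *connections*
$$(X,V),\ (X,W),\ (X,Z),\ (X',V'),\ (X',W'),\ (X',Z).$$
Altogether there are at most $9L+3$ wires, $8L$ adders and $24L$ connections.

Consider a network containing the following arc-disjoint parts:

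- for each wire $W$ of type $(j,l)$, two parallel arcs $W[j]$ and $W[l]$, labeled $j$ and $l$;
- for each adder $X$ on $j,l,h$, three parallel arcs $X[j],X[l],X[h]$, labeled accordingly;
- for each connection $(X,W)$, a nonempty path from the head of $X$ to the tail of $W$.

If $W$ has type $(j,l)$, the connection $(X,W)$ has two *traversals*. One consists of $X[j]$, the path of the connection, and $W[l]$. The other uses $X[l]$ and $W[j]$ instead. Replacing one traversal by the other keeps a path rainbow.

We say that the network *realizes (7) with $R$ classes* if

(a) every rainbow path is a concatenation of traversals and of arcs outside the parts above, and

(b) the connections can be partitioned into $R$ nonempty classes such that, for each class, one rainbow path traverses all its connections.

**Lemma 8.** *If $L\ge200$ and $D$ realizes (7) with $R$ classes, then $Q(D)$ has rank at least $L^2/(2000R)$.*

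**Proof.** Given arc weights $c$, put $\omega_c(W)=c(W[j])-c(W[l])$ for each wire $W$ of type $(j,l)$. The weights of the two traversals of a connection $g=(X,W)$ differ by
$$\xi_g=c(X[j])-c(X[l])-\omega_c(W).$$
An adder $X$ connected to $V,W,Z$ as above satisfies
$$\omega_c(V)+\omega_c(W)-\omega_c(Z)=\xi_{(X,Z)}-\xi_{(X,V)}-\xi_{(X,W)}.$$
Hence $\omega_c$ has defect $\Delta\le\sum_g|\xi_g|$.

Choose a class uniformly at random and take its rainbow path. For each connection of the class, choose one of the two traversals uniformly at random. Let $\bar x$ be the expected incidence vector of the resulting path. Choosing the heavier traversal each time would gain $|\xi_g|/2$ over the expectation for each connection $g$ of the class. Therefore, if $cx\le\beta$ holds for all rainbow paths, then

$$\beta-c\bar x\ge\frac1{2R}\sum_g|\xi_g|\ge\frac{\Delta}{2R}.\tag{8}$$

Let $\tau_0=(j,l)$. Let $z$ be $+1$ on $W_0^4[j]$ and $W_0^0[l]$, $-1$ on $W_0^4[l]$ and $W_0^0[j]$, and zero elsewhere. Then $cz$ is the quantity $\mu_0$ of $\omega_c$. Adding a multiple of $z$ preserves flow conservation and the total flow of each job. Moreover, $\bar x\ge1/(2R)$ on these four arcs. So
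$$x(\varepsilon):=\bar x+\varepsilon z\in Q(D)\qquad\text{for }0\le\varepsilon\le1/(2R).$$

We show that $x(\varepsilon)$ is outside the integer hull for $\varepsilon>0$. Take a real solution $\omega$ of (7) with $\mu_0=1$, and extend it by $\omega(Z)=\omega(V)+\omega(W)$. Choose weights $a$ on the wires with $\omega_a=\omega$. For an adder $X$ connected to $V,W,Z$, put
$$a(X[j])=\omega(Z),\qquad a(X[l])=\omega(W),\qquad a(X[h])=0.$$
Then all $\xi_g$ vanish. We can therefore weight the first arc of the path of each connection so that both traversals have weight zero, giving all remaining arcs weight zero. By (a), every rainbow path satisfies $ax=0$, whereas $ax(\varepsilon)=\varepsilon$.

Now put
$$\gamma=\frac L{200R},\qquad\varepsilon_r=\frac1{24R}\Big(\frac\gamma{\gamma+1}\Big)^r.$$
Since $R\le24L$, we have $24R(\gamma+1)\le600L\le2^{L/4}e^{-L/10}$. Consequently,

$$\varepsilon_r\ge\frac{e^{-r/\gamma}}{24R}\ge(\gamma+1)2^{-L/4}\qquad\text{for } r\le\gamma L/10.\tag{9}$$

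Suppose that $r\le\gamma L/10$ and $x(\varepsilon_r)\in Q(D)^{(r)}$. Let $cx\le\beta$ be obtained from $Q(D)^{(r)}$ by rounding, and put $\sigma=\beta-c\bar x$. With $\mu_0$ and $\Delta$ referring to the integral assignment $\omega_c$, we have $\varepsilon_r\mu_0<\sigma+1$. There are two cases.

If $\sigma\ge\gamma$, then $\varepsilon_{r+1}\mu_0<\gamma(\sigma+1)/(\gamma+1)\le\sigma$.

If $\sigma<\gamma$, then (8) gives $\Delta<L/100$, and (9) gives $\mu_0<2^{L/4}$. Lemma 7 yields $\mu_0\le12\Delta$. Using (8) again, $\varepsilon_{r+1}\mu_0\le\Delta/(2R)\le\sigma$.

In both cases $cx(\varepsilon_{r+1})\le\beta$, so $x(\varepsilon_{r+1})\in Q(D)^{(r+1)}$. By induction, the rank exceeds $\gamma L/10=L^2/(2000R)$. □

It remains to find networks in which a rainbow path can traverse many connections.

**Theorem 9.** *There are constants $C,\kappa>0$ such that, for all $n\ge3$ and $N\ge Cn$, some instance with $n$ jobs, $N$ periods and at most $N$ admissible pairs has rank at least $\kappa nN$. The bound persists if all pairs are made admissible.*

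**Proof.** Let $m$ be the largest odd integer with $100(n-2)m\le N$, and put $L=(n-2)m$. For large $C$ we have $m\ge200$. Divide the steps into $n-2$ consecutive *blocks* of $m$ steps. In block $i$ the types alternate between $(i,i+1)$ and $(i+1,i+2)$, beginning with the first and ending with the second.

Take nodes $v_0,\dots,v_n$, with source $v_0$ and sink $v_n$, and an arc from $v_{i-1}$ to $v_i$ with label $i$ for each $i$. Add the following parts.

- Each adder of block $i$ runs from $v_{i-1}$ to a new node.
- Each wire of type $(j,l)$ runs from a new node to $v_{\min(j+2,n)}$.
- Let $(X,W)$ be a connection of block $i$, where $W$ has type $(j,l)$ and head $v_k$. Then $k\in\{i+2,i+3\}$. The connection gets a new path with one arc for each job in $\{i,\dots,k\}\setminus\{j,l\}$.

Every path from $v_0$ to $v_k$ has $k$ arcs, and the network is acyclic. Split a rainbow path at the nodes $v_i$. A piece with more than one arc consists of an adder arc, the path of a connection, and a wire arc. Its labels are distinct and lie in $\{i,\dots,k\}$, so the first and last labels are $j$ and $l$ in some order. This proves (a).

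Connections from different blocks whose indices agree modulo 4 can be traversed by one rainbow path, using the arcs $v_{i-1}v_i$ in the gaps. Each block has $24m$ connections, so (b) holds with $R\le96m$.

The number of arcs is at most $n+2(9L+3)+24L+48L\le100L\le N$. Every node other than the sink has an outgoing arc, so $\sum_{v\neq\mathrm{sink}} d_v\le N$. By Lemmas 6 and 8, the rank is at least $(n-2)^2m/192000=\Omega(nN)$. □

Theorems 5 and 9 give the worst-case rank $\Theta(nN)$. For unrestricted instances and fixed $n\ge3$, they give $\Theta(|T|)$. By Theorem 1, adding all GSW inequalities, or even all inequalities (5), saves at most one round.

**Corollary 10.** *For $n\ge3$ and sufficiently large $N\ge Cn$, there is a graph with at most $N$ vertices, covered by $n$ cliques, for which the clique relaxation of the stable set polytope has rank $\Omega(nN)$.*

**Proof.** Take the conflict graph of the instance in Theorem 9. Let $K$ be obtained from $Q$ by relaxing (1) to "$\le$". The integer points of $K$ are the stable sets, and $Q$ is a face of $K$.

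The polytope $K$ satisfies the inequalities of all cliques of size at most 2. By averaging and rounding, the inequalities of cliques of size at most $k$ give those of size at most $2k-1$. So $K^{(\lceil\log_2N\rceil)}$ is contained in the clique relaxation, whose rank is therefore at least $\kappa nN-\lceil\log_2N\rceil$. □

For unrestricted instances, a factor $n$ still separates Theorems 5 and 9. To recover most of it, we let many blocks share the same periods. We use Behrend's theorem [2] that $\{1,\dots,q\}$ contains a set of size $q\,2^{-O(\sqrt{\log q})}$ with no three-term arithmetic progression. The way the set is used is the induced matching construction of Ruzsa and Szemerédi [14].

**Theorem 11.** *There is a constant $C$ such that, for all $n\ge3$ and $|T|\ge Cn^3$, some unrestricted instance has rank at least $n^2|T|\,2^{-C\sqrt{\log n}}$.*

**Proof.** By Theorem 9 we may assume $n\ge10$. Put $q=\lfloor(n-1)/9\rfloor$, and let $B\subseteq\{1,\dots,q\}$ be Behrend's set. Form $3q$ disjoint *groups* of three jobs, numbered $1,\dots,3q$, none containing job $n$. Let $m$ be the largest odd integer with $56qm\le|T|/2$. For large $C$ we have $m\ge\max(q,200)$.

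There is a block of $m$ steps for each pair $(u,s)\in\{1,\dots,q\}\times B$, and it uses group $u+2s$. If this group is $\{j_1,j_2,j_3\}$, the types in the block alternate between $(j_1,j_2)$ and $(j_2,j_3)$, beginning with the first. Order the blocks arbitrarily. Between a block and its successor, with group $\{j_1',j_2',j_3'\}$, insert two *transition steps* with types
$$(j_2,j_3),\ (j_3,j_1'),\ (j_1',j_2').$$
Thus $L\ge q|B|m$, and there are at most $2q^2$ transition steps.

The network has *stages* $1,\dots,2q$, in this order. Each stage consists of a hub, $8m$ left nodes and $12m$ right nodes. A final hub and the sink come after the stages. Every hub has an arc to the sink with label $n$. The other arcs are as follows.

- Block $(u,s)$ is placed in stage $u+s$. Its adders run from the hub to distinct left nodes. Its wires, at most $9m+3$ in number, run from distinct right nodes to the hub of stage $u+s^+$, where $s^+$ is the successor of $s$ in $B$. If $s=\max B$, they run to the final hub. Each of its connections is a single arc, labeled with the job of the group that is not in the type of the wire.
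- For each $u$, a new *selector path* runs from the source to the hub of stage $u+\min B$. It has one arc for each job other than job $n$ and the jobs of the groups $u+2s$, $s\in B$.
- Each wire used by no block runs from a new node to the final hub.
- Each adder of a transition step runs from the source to a new node. Each of its connections gets a new path with one arc for each job other than job $n$ and the two jobs in the type of the wire.

The network is acyclic. Notice that a block is determined by its stage and its group.

We verify (a). Suppose first that a rainbow path begins with a transition adder. It continues along a connection to a wire $W$ of some type $(j,l)$, so its first label is $j$ or $l$. The only arcs leaving the tail of $W$ with a label in $\{j,l,n\}$ are those of $W$. The path thus completes a traversal, and ends with an arc of job $n$.

Otherwise the path begins with the selector path of some $u$. Suppose that a block $(u',s')$ lies in stage $u+s$ and uses group $u+2s''$, with $s,s''\in B$. Then
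$$u'+s'=u+s,\qquad u'+2s'=u+2s'',$$
so $s+s'=2s''$. As $B$ has no three-term progression, $(u',s')=(u,s)$. Hence the only block available to the path in stage $u+s$ is $(u,s)$. Taking an arc of job $n$ before the final hub would leave jobs unused. The path therefore visits the stages $u+s$, $s\in B$, in order. In each it takes an adder arc, a connection arc and a wire arc with distinct labels, and these form a traversal.

For fixed $u$, any choice of one connection from each block $(u,s)$ is traversed by a rainbow path. Each transition connection is also traversed by a rainbow path, and forms its own class. So (b) holds with $R\le24qm+48q^2\le72qm$.

The hub of a stage has $d_v\le8m$, and its left and right nodes have $d_v=1$. The stages thus contribute at most $56qm\le|T|/2$ to $\sum d_v$. All other nodes contribute $O(q^2n)$, which is at most $|T|/2$ for large $C$. By Lemmas 6 and 8, the rank is at least
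$$\frac{(q|B|m)^2}{2000\cdot72qm}=\Omega(|B|^2|T|)=n^2|T|\,2^{-O(\sqrt{\log n})}.\qquad\square$$
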